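# Controlled Multitask Diffusion APA: A Sharp Step-Size Range and Task-Independent Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the multitask diffusion affine projection algorithm (APA) of Gogineni and Chakraborty, in which a comparison of running errors switches each inter-cluster link on or off. Its known mean-square stability theorem treats the switches as independent of the estimates and neglects higher powers of the step size. We analyze the actual closed loop. Let $\mu$ be the step size, $\eta$ the regularization strength and $\gamma$ the forgetting factor. Suppose the noise is sub-Gaussian with level $\sigma_\vartheta$ and the inputs satisfy moment, full-support density and weak dependence conditions, as Gaussian autoregressive inputs do. For $\mu(1+2\eta)<2$ and $0<\gamma<1$, we prove that the steady-state mean square deviation (MSD) is at most $C\sigma_\vartheta^2$, where $C$ does not depend on the tasks. Over this class of inputs the constant 2 cannot be increased, and the bound fails for $\gamma=0$ and $\gamma=1$. For independent Gaussian noise, small $\mu$ and $\eta$, and $1/2\le\gamma\le1-\mu$, the bound improves to $C\sigma_\vartheta^2(\mu+\eta^2(1-\gamma))$, with $C$ also independent of $\mu,\eta,\gamma$.**

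***Index Terms*— Multitask network, affine projection algorithm, controlled cooperation, mean-square stability, block maximum norm.**

## I. Introduction

In a diffusion network, each node adapts a filter to its own data and combines the result with the estimates of its neighbors [1]. In a multitask network, the nodes form clusters with different parameter vectors, called tasks, and a regularizer couples neighboring clusters [2]. A fixed regularizer produces a bias proportional to the differences between the tasks [2], [3]. Optimized inter-cluster weights are studied in [4], and an APA version for colored inputs in [5].

To counter the bias, Gogineni and Chakraborty [6] let a node use a neighbor from another cluster only when that neighbor's estimate has recently fitted the node's data better than its own. Their main result [6, Theorem 2] is a mean-square stability condition. It assumes that the estimates are independent of the current data matrices, that the control variables are independent of the data and the estimates, and that higher powers of the step size are negligible. The control variables, however, are computed from the data and the estimates. The theorem therefore does not decide whether the control removes the bias.

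Related selection rules have been studied elsewhere. Zhao and Sayed [7] bound the error probabilities of a distance test for small step sizes and fixed tasks, using a separate recursion to supply the test statistic. Li, Abbas and Koutsoukos [8] discard neighbors with larger accumulated loss, which is close to the rule of [6]. Their analysis is in terms of the risks that these losses estimate. Lopes, Nascimento and Chamon [9] protect single-task networks by keeping a stand-alone filter at each node. Stability without independence assumptions goes back to Guo [10] and is known for single-task diffusion filters under cooperative excitation [11], [12]. There the links do not depend on the estimation errors. We know of no earlier task-independent error bound for the feedback loop of [6].

Our contributions are as follows. The assumptions are stated in Section III-A.

1) For sufficiently exciting inputs and sub-Gaussian noise, all error moments are bounded when $\mu(1+2\eta)<2$, whatever the control rule (Theorem 1).
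2) For the rule of [6] with $0<\gamma<1$, in the same step-size range and under Assumptions 1 and 2, the steady-state error is bounded by a multiple of the noise level, uniformly over all tasks (Theorem 2). This is the main result.
3) For independent Gaussian noise, small $\mu,\eta$ and $1/2\le\gamma\le1-\mu$, we obtain the dependence of this bound on $\mu$, $\eta$ and $\gamma$ (Theorem 3).
4) Two-node examples show that the step-size limit is sharp in the worst case, that $0<\gamma<1$ is needed, that persistent excitation alone is not enough, and that the cooperation term in Theorem 3 has the right order (Theorem 4).

Section II describes the algorithm, Section III states the bounds, Section IV shows their sharpness, and Section V concludes. The proofs are in the appendices.

## II. Network Model and Algorithm

### A. Multitask Diffusion APA with Controlled Cooperation

There are $N$ nodes, partitioned into clusters. Node $k$ observes

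$$d_k(n)=\mathbf u_k^T(n)\mathbf w_k^\star+\vartheta_k(n),\qquad \mathbf u_k(n)=[u_k(n),\dots,u_k(n-L+1)]^T,\tag{1}$$

and $\mathbf w_k^\star$ is constant on each cluster. A *link* is an ordered pair $(k,l)$ of neighbors in different clusters. There are $N_e$ links. Put $\boldsymbol\Delta_{kl}=\mathbf w_k^\star-\mathbf w_l^\star$, and call its Euclidean norm $|\boldsymbol\Delta_{kl}|$ the *level* of the link. The largest and smallest levels are $\Delta_{\max}$ and $\Delta_{\min}$.

Let $\mathbf U_k(n)=[\mathbf u_k(n),\dots,\mathbf u_k(n-P+1)]$, and let $\mathbf d_k(n)$ and $\boldsymbol\vartheta_k(n)$ collect the corresponding $P$ outputs and noise samples. For $\epsilon>0$, put $\mathbf G_k=\mathbf U_k(\epsilon\mathbf I+\mathbf U_k^T\mathbf U_k)^{-1}$ and $\mathbf Z_k=\mathbf G_k\mathbf U_k^T$. With $\eta\ge0$ and $\beta=\mu\eta$, the algorithm of [6] is

$$\begin{aligned}\boldsymbol\psi_k(n+1)&=\mathbf w_k(n)+\mu\mathbf G_k(n)\big(\mathbf d_k(n)-\mathbf U_k^T(n)\mathbf w_k(n)\big)+\beta\sum_l\rho_{kl}\delta_{kl}(n)\big(\mathbf w_l(n)-\mathbf w_k(n)\big),\\ \mathbf w_k(n+1)&=\sum_l a_{lk}\boldsymbol\psi_l(n+1).\end{aligned}\tag{2}$$

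The weights $\rho_{kl}\ge0$ are supported on links and satisfy $\sum_l\rho_{kl}\le1$. The weights $a_{lk}\ge0$ are supported within clusters and satisfy $\sum_la_{lk}=1$ and $a_{kk}>0$. No symmetry is required.

With $e_k(n)=d_k(n)-\mathbf u_k^T(n)\mathbf w_k(n)$ and $e_{kl}(n)=d_k(n)-\mathbf u_k^T(n)\mathbf w_l(n)$, the control variables are given by

$$\begin{aligned}\sigma_k^2(n)&=\gamma\sigma_k^2(n-1)+(1-\gamma)e_k^2(n),\\ \sigma_{kl}^2(n)&=\gamma\sigma_{kl}^2(n-1)+(1-\gamma)e_{kl}^2(n),\\ \delta_{kl}(n)&=\tfrac12\big(1+\operatorname{sgn}(\sigma_k^2(n)-\sigma_{kl}^2(n))\big),\end{aligned}\tag{3}$$

where $\operatorname{sgn}0=0$. A link is *open* at time $n$ if $\delta_{kl}(n)>0$. The initial values $\mathbf w_k(0)$ and $\sigma_k(-1),\sigma_{kl}(-1)\ge0$ are arbitrary and deterministic. The network MSD is $\xi(n)=\frac1N\sum_kE|\mathbf w_k^\star-\mathbf w_k(n)|^2$.

### B. The Existing Stability Condition

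Put $\rho_k(n)=\sum_l\rho_{kl}\delta_{kl}(n)$. Under the assumptions recalled in Section I, [6, Theorem 2] gives a stable MSD for

$$0<\mu<\Big(\max_k\lambda_{\max}(E\mathbf Z_k)+2\eta\max_kE\rho_k(n)\Big)^{-1}.\tag{4}$$

Without the accompanying small step-size hypothesis, (4) is not sufficient. Take one node, $P=1$, $L\ge3$, independent equiprobable $\pm1$ inputs and independent white noise. Then (4) reads $\mu<L+\epsilon$. For $\mu\ge2(L+\epsilon)/L$, the matrix $\mathbf I-\mu\mathbf Z_1(n)$ shortens no vector, while the noise adds a fixed amount to the MSD at every step. Hence $\xi(n)\to\infty$.

## III. Performance Analysis

### A. Network Global Model

Let $\mathbf x_k=\mathbf w_k^\star-\mathbf w_k$. From (2), with all terms on the right taken at time $n$,

$$\mathbf x_k(n+1)=\sum_ja_{jk}\Big[(\mathbf I-\mu\mathbf Z_j)\mathbf x_j+\beta\sum_l\rho_{jl}\delta_{jl}(\mathbf x_l+\boldsymbol\Delta_{jl}-\mathbf x_j)-\mu\mathbf G_j\boldsymbol\vartheta_j\Big].\tag{5}$$

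We write $|\cdot|$ for the Euclidean and spectral norms, $\|\mathbf x\|=\max_k|\mathbf x_k|$ for the block maximum norm [1], and $\|Y\|_q=(E|Y|^q)^{1/q}$. Put $X(n)=\|\mathbf x(n)\|$, so that $\xi(n)\le EX^2(n)\le N\xi(n)$.

The singular value decomposition and the identities $\mathbf Z_k=\mathbf I-\epsilon(\epsilon\mathbf I+\mathbf U_k\mathbf U_k^T)^{-1}$ and $(\mathbf I-\mathbf Z_k)\mathbf U_k=\epsilon\mathbf G_k$ give

$$\frac{\mathbf u_k\mathbf u_k^T}{\epsilon+|\mathbf u_k|^2}\preceq\mathbf Z_k\preceq\mathbf I,\qquad|\mathbf G_k|\le\frac1{2\sqrt\epsilon},\qquad|(\mathbf I-\mathbf Z_k)\mathbf u_k|\le\frac{\sqrt\epsilon}2.\tag{6}$$

*Assumption 1:* The input samples $u_k(n)$ have the following properties.

(i) $\sup_{k,n}\|u_k(n)\|_q<\infty$ for every $q$.

(ii) For each $T$, any $T$ distinct samples have a joint density that is bounded above, and bounded away from zero on each compact set, uniformly in the choice of samples.

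(iii) There is $r\ge1$ such that $\prod_i\|f_i\|_{1/r}\le E\prod_if_i\le\prod_i\|f_i\|_r$ whenever the $f_i\ge0$ are functions of the samples at pairwise disjoint finite sets of instants.

*Assumption 2:* $\|\vartheta_k(n)\|_q\le\sqrt q\,\sigma_\vartheta$ for all $k,n$ and $q\ge1$. The noise may be colored, biased and dependent on the inputs.

*Assumption 3* (not used in Theorems 1 and 2): The noise samples are independent zero-mean Gaussian variables of variance at most $\sigma_\vartheta^2$, independent of the inputs.

Assumption 1 holds for jointly Gaussian inputs with bounded means whose finite covariance matrices $\boldsymbol\Sigma$ all satisfy $c_-\mathbf I\preceq\boldsymbol\Sigma\preceq c_+\mathbf I$, where $c_->0$. Parts (i) and (ii) are immediate. For (iii), Chen, Dafnis and Paouris [13, Theorem 1] prove the following for nonnegative functions $f_i$ of the blocks of a Gaussian vector: $E\prod f_i\le\prod\|f_i\|_p$ if $\boldsymbol\Sigma\preceq p\operatorname{diag}(\boldsymbol\Sigma_{ii})$, and the reverse inequality holds if $\boldsymbol\Sigma\succeq p\operatorname{diag}(\boldsymbol\Sigma_{ii})$. Thus $r=c_+/c_-$ works.

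This covers the Gaussian AR(1) inputs of [6] and any bounded deterministic signal plus white Gaussian noise. Assumption 1 also holds for i.i.d. samples with all moments and a bounded, continuous, positive density. It neither requires stationarity nor follows from it.

### B. Stability under Arbitrary Control

Our step-size condition is

$$0<\mu<\frac2{1+2\eta}.\tag{7}$$

Call a time interval *$\alpha$-exciting* if $\sum_j\mathbf Z_k(j)\succeq\alpha\mathbf I$ for every $k$, where $j$ runs over the interval. In the spirit of [10], call the inputs *conditionally exciting* if there are $T,\alpha,p_0>0$ such that every interval of length $T$ is $\alpha$-exciting with probability at least $p_0$, given the earlier data matrices. By the law of large numbers, this holds in the idealized model of i.i.d. data matrices with $E\mathbf Z_k\succ0$.

In Theorems 1 and 2, $C<\infty$ and $\lambda\in(0,1)$ depend only on $p$, the network, the parameters of the algorithm and the constants in the input hypothesis. They do not depend on the tasks, the noise or the initial state.

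*Theorem 1:* Let (7) and Assumption 2 hold, and let the inputs satisfy Assumption 1 or be conditionally exciting. For any control variables $\delta_{kl}(n)\in[0,1]$ and every $p\ge1$,

$$\|X(n)\|_p\le C\big(\lambda^nX(0)+\sigma_\vartheta+\Delta_{\max}\big).\tag{8}$$

*Proof:* See Appendix A. □

### C. A Task-Independent Bound

The control rule (3) removes the term $\Delta_{\max}$ from the steady state. Put $B_0=X(0)+\Delta_{\max}+\max_k\sigma_k(-1)$.

*Theorem 2:* Let Assumptions 1 and 2 and condition (7) hold, and let $0<\gamma<1$. For every $p\ge1$ and $n\ge0$, the algorithm (2)–(3) satisfies

$$\|X(n)\|_p\le C\big(\lambda^nB_0+\sigma_\vartheta\big).\tag{9}$$

In particular, $\limsup_n\xi(n)\le C\sigma_\vartheta^2$ uniformly over all tasks. Without noise, every node converges exponentially to its own task in every moment.

*Proof:* See Appendix B. □

For the system identification setting of [6], where $\mu=0.35$ and $\gamma=0.5$, this applies for every $\eta\le2.35$. The constant is not explicit and may be large. For well-separated tasks, however, the leading term of the MSD can be identified. A superscript $\circ$ refers to the algorithm with $\eta=0$, run on the same data from the same initial state.

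*Corollary 1:* Under the hypotheses of Theorem 2, let $\Delta_{\min}>0$. For every $s\ge1$ there is a task-independent $C_s$ such that

$$\limsup_n\Pr\{\delta_{kl}(n)>0\}\le C_s\Big(\frac{\sigma_\vartheta}{|\boldsymbol\Delta_{kl}|}\Big)^s,\qquad\limsup_n|\xi(n)-\xi^\circ(n)|\le C_s\sigma_\vartheta^2\Big(\frac{\sigma_\vartheta}{\Delta_{\min}}\Big)^s.$$

*Proof:* See the end of Appendix B. □

### D. Dependence on the Design Parameters

*Theorem 3:* Let Assumptions 1 and 3 hold. There are $\mu_0,\eta_0,C>0$, depending only on the network, $L$, $P$, $\epsilon$ and the constants in Assumption 1, such that for $0<\mu\le\mu_0$, $\eta\le\eta_0$, $1/2\le\gamma\le1-\mu$ and all tasks,

$$\begin{aligned}\limsup_nE\|\mathbf w(n)-\mathbf w^\circ(n)\|^2&\le C\eta^2(1-\gamma)\sigma_\vartheta^2,\\ \limsup_n\xi(n)&\le C\big(\mu+\eta^2(1-\gamma)\big)\sigma_\vartheta^2.\end{aligned}\tag{10}$$

*Proof:* See Appendix C. □

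Thus the choice $\gamma=1-\mu$ gives an MSD of order at most $\mu$ with $\eta$ held fixed and no separation condition on the tasks.

## IV. Sharpness of the Results

Consider two single-node clusters with $L=P=1$, $\rho_{12}=\rho_{21}=1$, $\eta>0$ and $\Delta=w_1^\star-w_2^\star\ge0$. By *standard data* we mean that all input and noise samples are independent standard Gaussian variables.

*Theorem 4:* This network has the following properties.

(a) Let $\mu(1+2\eta)>2$ and $0<\gamma<1$. There are Gaussian inputs satisfying Assumption 1 such that, for any tasks and any noise satisfying Assumption 3, $\xi(n)$ grows exponentially from a suitable initial state.

(b) Let (7) hold, with standard data and large $\Delta$. If $\gamma=0$, then $\limsup_n\xi(n)\ge c\Delta$. If $\gamma=1$ with equal initial values in (3), or if $\delta_{kl}\equiv1$, then $\limsup_n\xi(n)\ge c\Delta^2$. Here $c>0$ does not depend on $\Delta$.

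(c) Let (7) hold with $\mu\eta>1/2$, and let $0<\gamma<1$ and $\Delta>0$. For the persistently exciting inputs $1,0,1,0,\dots$ and zero noise, there is a trajectory with a nonzero periodic error proportional to $\Delta$.

(d) Take standard data, $1/2\le\gamma<1$ and $\Delta=\sqrt{1-\gamma}$. There is $c>0$, depending only on $\epsilon$, such that $\liminf_n\xi(n)\ge c\eta^2(1-\gamma)$ whenever $\eta\le c$ and $\mu\le c(1-\gamma)$.

*Proof:* See Appendix D. □

Part (c) shows that conditional excitation cannot replace Assumption 1 in Theorem 2. Part (d) shows that, for fixed $\gamma$ and $\eta$, the MSD need not vanish as $\mu\to0$.

## V. Conclusion

Under Assumptions 1 and 2, with $\mu(1+2\eta)<2$ and $0<\gamma<1$, the controlled multitask diffusion APA has a steady-state error bounded by a multiple of the noise level, however different the tasks are. The proof keeps the delay-line structure, the reuse of noise samples and the feedback through the control variables. We have not treated the boundary $\mu(1+2\eta)=2$ or the existence of a limiting MSD. Particular inputs may also allow larger step sizes than the worst case.

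## Appendix A: Proof of Theorem 1

Throughout the appendices, $C$, $c$ and $\lambda$ may change from line to line. Let $J(n)$ be the largest level of a link open at time $n$, or $0$ if none is open. Put $\nu(n)=\max_k|\boldsymbol\vartheta_k(n)|$ and $\bar u(n)=1+\max_k|\mathbf u_k(n)|$.

Deleting $\boldsymbol\Delta_{jl}$ and $\boldsymbol\vartheta_j$ from (5) leaves a linear recursion. Let $\phi(m,n)$ be the induced block maximum norm of its transition matrix from time $m$ to time $n$, maximized over all control values in $[0,1]$. Then $\phi$ is submultiplicative and depends only on the inputs. The next lemma is a strict convexity argument of the kind used for projection-consensus iterations (cf. [14]).

*Lemma 1:* Under (7), $\phi\le1$. If $[m,m+T)$ is $\alpha$-exciting, then $\phi(m,m+T)\le1-c$, where $c>0$ depends only on $\alpha$, $T$ and the algorithm.

*Proof:* Put $\mu_k=\mu/(1-\beta\rho_k)$, which lies in $(0,2)$ by (7). For a solution $\mathbf h$ of the linear recursion, $\mathbf h_k(j+1)$ is a convex combination of the vectors $\mathbf h_l(j)$ and $(\mathbf I-\mu_l\mathbf Z_l(j))\mathbf h_l(j)$. Hence $\phi\le1$.

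The vector $(\mathbf I-\mu_k\mathbf Z_k(j))\mathbf h_k(j)$ has weight $a_{kk}(1-\beta\rho_k)>0$ in this combination. Let $\|\mathbf h(m)\|=1$. If $|\mathbf h_k(j+1)|=1$, strict convexity of the Euclidean ball forces $\mathbf h_k(j+1)=(\mathbf I-\mu_k\mathbf Z_k(j))\mathbf h_k(j)$. Since $0<\mu_k<2$, it follows that $\mathbf Z_k(j)\mathbf h_k(j)=0$ and $\mathbf h_k(j+1)=\mathbf h_k(j)$.

Thus $|\mathbf h_k(m+T)|=1$ would give a unit vector annihilated by every $\mathbf Z_k(j)$ of the interval, which is impossible. The control values, the unit initial vectors and the $\alpha$-exciting sequences with $0\preceq\mathbf Z_k(j)\preceq\mathbf I$ form a compact set, so the contraction is uniform. □

Say that samples follow the *impulse pattern* if, for a given time origin, $|u_k(j)-1_{\{L\mid j\}}|<1/(2L)$ for all $k$. Any $L$ consecutive regressors made of such samples form a permutation matrix plus a matrix of norm at most $1/2$. By (6), an interval of length $2L$ that follows the pattern is therefore $\alpha$-exciting for a fixed $\alpha>0$.

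By Assumption 1(ii), each such interval follows the pattern with probability bounded away from zero. Split $[m,n)$ into these intervals and use Lemma 1 and Assumption 1(iii). This gives $E\phi(m,n)\le C\lambda^{n-m}$. For conditionally exciting inputs, successive conditioning gives the same bound. Since $\phi\le1$, for every $q\ge1$,

$$\|\phi(m,n)\|_q\le C\lambda^{n-m}.\tag{11}$$

With $c_1=1+\epsilon^{-1/2}$, equations (5) and (6) give, on every sample path,

$$X(n)\le\phi(m,n)X(m)+c_1\sum_{j=m}^{n-1}\phi(j+1,n)\big(J(j)+\nu(j)\big).\tag{12}$$

Now (8) follows from (11), $J\le\Delta_{\max}$ and Hölder's inequality. □

## Appendix B: Proof of Theorem 2

An open link of level $D$ can cause an error of order $D$, which can in turn keep the link open. We construct an input pattern that breaks this cycle. We then deduce a contraction over a horizon that depends on the state, as in state-dependent drift criteria [15].

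### 1) What an open link implies

Define $M(-1)=\max_k\sigma_k(-1)/\sqrt{1-\gamma}$ and

$$M(n)=\sqrt\gamma\,M(n-1)+\bar u(n)X(n)+\nu(n),\qquad V(n)=X(n)+M(n-1).$$

By induction, $\sigma_k(n)\le\sqrt{1-\gamma}\,M(n)$. If $(k,l)$ is open at time $n$, then $\sigma_{kl}(n)\le\sigma_k(n)$, so $\gamma^{(n-i)/2}|e_{kl}(i)|\le M(n)$ for $0\le i\le n$. Since $e_{kl}=\mathbf u_k^T(\mathbf x_l+\boldsymbol\Delta_{kl})+\vartheta_k$, we obtain

$$\gamma^{(n-i)/2}|\mathbf u_k^T(i)\boldsymbol\Delta_{kl}|\le2M(n),\qquad0\le i\le n.\tag{13}$$

For an integer $H\ge L+P$, put

$$S(n)=\min_{(k,l):\,\boldsymbol\Delta_{kl}\ne0}\ \max_{0\le i\le H-L}\frac{|\mathbf u_k^T(n-i)\boldsymbol\Delta_{kl}|}{|\boldsymbol\Delta_{kl}|},\qquad R(n)=\frac{2\gamma^{-H/2}\bar u(n)}{S(n)},$$

with $S=1$ if all levels vanish. By (13),

$$J(n)\le R(n)\big(V(n)+\nu(n)\big),\qquad n\ge H.\tag{14}$$

The $h=\lfloor H/L\rfloor$ regressors $\mathbf u_k(n-iL)$, $0\le i<h$, contain distinct samples. Let $t\le1$, and distinguish whether one of them has norm above $t^{-1/(2L)}$. Assumption 1(i)–(ii) gives

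$$\Pr\{S(n)\le t\}\le Ct^{h/2}+C\big(t\cdot t^{-(L-1)/(2L)}\big)^h\le Ct^{h/2}.$$

So, for $H$ large enough, any prescribed moment of $1/S(n)$ and of $R(n)$ is bounded uniformly in $n$ and in the tasks.

Substituting (12) into the recursion for $M$ gives

$$V(n)\le\Gamma(m,n)V(m)+\sum_{j=m}^{n-1}\Gamma(j+1,n)\big(J(j)+\nu(j)\big),\tag{15}$$

where

$$\Gamma(m,n)=c_1\Big[\phi(m,n)+\gamma^{(n-m)/2}+\sum_{i=m}^{n-1}\gamma^{(n-1-i)/2}\bar u(i)\phi(m,i)\Big].$$

By (11), $\|\Gamma(m,n)\|_q\le C\lambda^{n-m}$ for every $q$. The variable $\Gamma(m,n)$ is a function of the input samples in $[m-H,n-1]$, and $R(n)$ is a function of those in $[n-H,n]$.

### 2) A bound over a finite horizon

Fix $q=6pr$. Choose $H$ so that $R(n)$ has bounded moments of order $4q(N_e+1)$. For $m\ge H$ and $T\ge1$, put

$$Y(n)=\sum_{j=m}^n\Gamma(j,n),\qquad W=1+\max_{m\le n\le m+T}\big(R(n)+Y(n)\big),\qquad\Lambda(m,T)=(3W^2)^{N_e+1}.$$

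Then $\|Y(n)\|_{2q}\le C$ independently of $m$, $n$ and $T$, and $\|\Lambda(m,T)\|_{2q}\le C_T$.

*Lemma 2:* If $V(m)\le v$ and $\nu\le v$ on $[m,m+T)$, then $J\le\Lambda v$ on $[m,m+T)$ and $V\le\Lambda v$ on $[m,m+T]$.

*Proof:* Let $\hat J(n)=\max\{v,J(m),\dots,J(n-1)\}$. By (15), $V(n)\le2W\hat J(n)$. By (14), $J(n)\le3W^2\hat J(n)$. Each increase of $\hat J$ reaches a new level, so there are at most $N_e$ increases. Hence $\hat J\le(3W^2)^{N_e}v$. □

### 3) An input pattern that closes the links

*Lemma 3:* Let $b,K\ge1$ and $\theta>0$. There are an integer $t_2>H$, a number $\tau_0>0$ and a finite family of nonempty open boxes of input sequences of length $t_2$, all independent of the tasks, with the following properties.

In its last $H$ instants, each box is the impulse pattern. Given the directions of the $\boldsymbol\Delta_{kl}$, there is a box $\mathcal O$ in the family such that $V(t+t_2)\le\theta$ whenever

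- $V(t)\le K$ and $\bar u(t-1)\le K$;
- the input samples on $[t,t+t_2)$ lie in $\mathcal O$;
- for some $\tau\le\tau_0$, we have $\nu(j)\le\tau$ and $J(j)\in[0,\tau]\cup[1/b,b]$ on $[t,t+t_2)$.

*Proof:* Relabel time so that $t=0$. Define $\kappa\in(0,1/2]$ by $1-2\kappa=\max\{1-\mu,\ \mu+2\beta-1\}$.

Consider the vectors $\mathbf v(z)=[1,z^{-1},\dots,z^{1-L}]^T$ for $z=3/\kappa+i$, $0\le i\le N_e(L-1)$. Any $L$ of them are linearly independent. So there is $c_0\in(0,1]$ such that each unit vector has inner product of modulus below $c_0$ with at most $L-1$ of them. We can therefore select $z$ so that $\mathbf v=\mathbf v(z)$ satisfies

$$|\mathbf v^T\boldsymbol\Delta_{kl}|\ge c_0|\boldsymbol\Delta_{kl}|\quad\text{for every link}.\tag{16}$$

The box $\mathcal O$ is defined by

$$\big|z^{-j}u_k(j)-1-\omega1_{\{L\mid j\}}\big|<\frac{\omega}{2L}\qquad(0\le j<t_1),$$

followed by the impulse pattern on $[t_1,t_2)$. We choose $\omega\le c_0/4$, then $t_1$, then $t_2$, and finally $\tau_0\le\omega$, all uniformly over the finitely many values of $z$. In this proof, $C$ and $c$ do not depend on $b,K,\omega,t_1,t_2$. The constant $A$ may depend on $b$ and $K$, but not on $\omega,t_1,t_2$.

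*First phase.* For $L\le j<t_1$ we have $|z^{-j}\mathbf u_k(j)-\mathbf v|\le2\omega$. By (6), $|(\mathbf I-\mathbf Z_k(j))\mathbf v|\le C(\omega+z^{-j})$. Put

$$\chi(j)=\max_k|\mathbf v^T\mathbf x_k(j)|,\qquad s(j)=\frac{z^{-j}\max_k\sigma_k(j)}{\sqrt{1-\gamma}},\qquad\varrho(j)=(\omega+z^{-j})(X(j)+b).$$

From (3),

$$s(j)\le s(j-1)/z+\chi(j)+C\varrho(j).\tag{17}$$

A link open at time $j$ has level at most $b$ and satisfies $z^{-j}|e_{kl}(j)|\le s(j)$. Hence

$$|\mathbf v^T(\mathbf x_l(j)+\boldsymbol\Delta_{kl})|\le s(j)+C\varrho(j).\tag{18}$$

Multiply (5) by $\mathbf v^T$, and use (17), (18) and $|1-\mu-\beta\rho_k|+\beta\rho_k\le1-2\kappa$. This gives

$$\chi(j+1)\le(1-2\kappa)\chi(j)+s(j-1)/z+C\varrho(j).$$

Let $\zeta(j)=\chi(j)+\kappa s(j-1)$. Since $(1+\kappa)/z\le\kappa(1-\kappa)$, we get $\zeta(j+1)\le(1-\kappa)\zeta(j)+C\varrho(j)$. Also, (16)–(18) give $c_0J(j)\le2\zeta(j)+C\varrho(j)$. By (12), $X(j)\le K+2c_1bj$, and hence $\zeta(L)\le A$. Since $z\ge6$ and $1-\kappa\ge1/2$, iteration yields

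$$J(j)\le A(1-\kappa)^j+C\omega\Big(b+\max_{0\le i\le j}X(i)\Big),\qquad L\le j<t_1.\tag{19}$$

Choose $t_0\ge L$ with $A(1-\kappa)^{t_0}<1/(2b)$, and put $K_1=K+2c_1bt_0+1$. Choose $\omega$ with $C\omega(b+K_1)<1/(2b)$. For $t_0\le j<t_1$, as long as $X\le K_1$, inequality (19) gives $J(j)<1/b$. Then $J(j)\le\tau$, and so $X(j+1)\le X(j)+2c_1\tau$. If $2c_1\tau t_1\le1$, induction shows that $J\le\tau$ on all of $[t_0,t_1)$.

Up to the order of columns, any $L$ consecutive vectors $z^{-j}\mathbf u_k(j)$ in this range form a matrix $\operatorname{diag}(\mathbf v)(\mathbf 1\mathbf 1^T+\omega\mathbf I+\mathbf O)$ with $|\mathbf O|\le\omega/2$. Its smallest singular value is at least $z^{1-L}\omega/2$, and its columns have norm at most $4$. By (6), these $L$ instants are $\alpha$-exciting, with $\alpha>0$ independent of $j$ and $t_1$. Lemma 1 and (12) give

$$X(j)\le C_\omega\lambda_\omega^{j-t_0}K_1+2c_1\tau t_1,\qquad t_0\le j\le t_1,$$

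with $\lambda_\omega<1$. Moreover,

$$z^{-t_1}M(t_1-1)\le Kz^{-t_1}+CK\sum_{j=0}^{t_1-1}z^{j-t_1}(X(j)+\tau).$$

For any prescribed $\theta_1>0$, taking $t_1$ large and then $\tau_0\le\theta_1$ small therefore gives

$$X(t_1)\le\theta_1,\qquad M(t_1-1)\le\theta_1z^{t_1}.\tag{20}$$

*Second phase.* For $t_1\le j<t_2$, put $\psi(j)=1+z^{t_1}\gamma^{(j-t_1)/2}$. Then

$$\max_{0\le i\le j}\gamma^{(j-i)/2}|\mathbf u_k^T(i)\boldsymbol\Delta_{kl}|\ge c\,\psi(j)|\boldsymbol\Delta_{kl}|.$$

Indeed, by (16) and $\omega\le c_0/4$, the index $i=t_1-1$ supplies the second term of $\psi(j)$, and also the first when $j<t_1+2L$. For larger $j$, the last $L$ regressors supply the first term.

Suppose $X\le2\theta_1$ on $[t_1,j]$. We have $\bar u(i)\le Cz^{t_1}$ for $t_1\le i<t_1+L$, and $\bar u(i)\le C$ afterwards. So (20) gives $M(j)\le C\theta_1\psi(j)$. By (13), $J(j)\le C_2\theta_1$, with $C_2$ independent of $t_1$ and $t_2$.

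Prescribe $\theta_1=1/(2bC_2)$. Then $J(j)\le\tau$. If $2c_1\tau t_2\le\theta_1$, induction gives $X\le2\theta_1$ and $J\le\tau$ throughout this phase. By Lemma 1 and (12), $X(j)\le C\lambda^{j-t_1}\theta_1+2c_1\tau t_2$ on $[t_1,t_2]$. Insert this into the recursion for $M$. Taking $t_2\ge t_1+H$ large and then $\tau_0$ small gives $V(t_2)\le\theta$. □

### 4) Contraction when the levels leave a gap

*Lemma 4:* For $b\ge1$ and $\theta>0$, there are $T>H$ and $\tau\in(0,1/b)$, independent of the tasks, with the following property. For each $m\ge H$ there is a function $g(m)\ge0$ of the input samples in $[m-H,m+T]$, with $\|g(m)\|_q\le\theta$, such that

$$V(m+T)\le g(m)\,v$$

on every sample path and for every $v>0$ for which $V(m)\le v$, $\nu\le\tau v$ on $[m,m+T)$, and no level lies in $(\tau v,v/b)\cup(bv,v/\tau)$.

*Proof:* Dividing the errors, tasks, noise and the $\sigma_k,\sigma_{kl}$ by $v$ changes neither the control variables nor $R$, $\Gamma$ and $\mathcal O$. So take $v=1$. On the event $\{\Lambda\le\tau^{-1/2}\}$, Lemma 2 and (15) give

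$$J(j)\in[0,\tau]\cup[1/b,b],\qquad V(n)\le2bY(n)\tag{21}$$

for $m\le j<m+T$ and $m\le n\le m+T$.

By Markov's inequality, choose $K$ so that for all $t$ and $\ell$ the event

$$\mathcal A_1=\Big\{\bar u(t-1)\le K,\ \ 2b\sum_{j=t-\ell}^t\Gamma(j,t)\le K-1\Big\}$$

has probability at least $1/2$. Let $p_*>0$ be a lower bound for the probability that $H$ consecutive instants follow the impulse pattern with a given origin. Choose $K'$ so that, for every $t'$,

$$\Pr\Big\{\sum_{n\ge t'}(1+R(n))\Gamma(t',n)>K'\Big\}\le p_*/2.$$

Apply Lemma 3 with $b$, $K$ and $\theta'=\min\{\theta,1/b\}/(4K'+4)$. Put $t'=t+t_2$.

Let $\mathcal A_2$ be the event that the samples on $[t,t'-H)$ satisfy the constraints of $\mathcal O$. Let $\mathcal A_3$ be the event that those on $[t'-H,t')$ do so and that $\sum_{n=t'}^{t'+\ell}(1+R(n))\Gamma(t',n)\le K'$. Then $\Pr\mathcal A_3\ge p_*/2$, and $\Pr\mathcal A_2$ is bounded below by Assumption 1(ii). The three events depend on disjoint sets of instants. By Assumption 1(iii), their intersection, called a *success at $t$*, has probability at least some $p_1>0$ independent of $t$, $\ell$ and the tasks.

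A success at $t$ depends on the window $[t-\ell-H,t'+\ell]$. Put $T=h(2\ell+t_2+H+1)$ and tile $[m,m+T)$ by $h$ such windows. Let $\Omega$ be the event that some window is a success and that, for each of the $h$ windows,

$$2b\sum_{j=m}^{t-\ell-1}\Gamma(j,t)\le1,\qquad\sum_{n=t'+\ell+1}^{m+T}(1+R(n))\Gamma(t',n)\le1.$$

Assumption 1(iii) and Markov's inequality give $\Pr\Omega^c\le(1-p_1)^{h/r}+Cbh\lambda^\ell$.

Work on $\Omega\cap\{\Lambda\le\tau^{-1/2}\}$, with $\tau\le\tau_0$ and $\sqrt\tau\le\min\{\theta,1/b\}/4$. At a success, (21) gives $V(t)\le K$, so Lemma 3 gives $V(t')\le\theta'$. If $J\le\tau$ on $[t',n)$, then (15) gives

$$V(n)\le\Gamma(t',n)\theta'+2\tau W.$$

For $n<m+T$, (14) then gives

$$J(n)\le(K'+1)\theta'+3\tau W^2\le1/(4b)+\sqrt\tau<1/b,$$

so $J(n)\le\tau$ as well. By induction, $V(m+T)\le(K'+1)\theta'+\sqrt\tau\le\theta/2$.

Outside this event we use (21) or Lemma 2. Thus we may take

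$$g(m)=\theta/2+2bY(m+T)1_{\Omega^c}+\Lambda1_{\{\Lambda>\tau^{-1/2}\}}.$$

The bound on $\|Y\|_{2q}$ does not depend on $T$. By the Cauchy–Schwarz inequality, choosing $h$ and then $\ell$ large makes the $L^q$ norm of the second term at most $\theta/4$. This fixes $T$. Choosing $\tau$ small does the same for the third term. □

### 5) Completion of the proof

Let $\theta=1/(2N_e+2)$ and $b_0=1$. For $i=0,\dots,N_e$, apply Lemma 4 with $b_i$ to obtain $T_i,\tau_i,g_i$, and set $b_{i+1}=1/\tau_i$. Put

$$T=\max_iT_i,\qquad f(m)=\frac{\max_{m\le j<m+T}\nu(j)}{\min_i\tau_i}.$$

For any $v>0$, the $N_e+1$ sets $(v/b_{i+1},v/b_i)\cup(b_iv,b_{i+1}v)$ are disjoint, so one of them contains no level. Taking $v=V(m)+f(m)$, we find on every sample path an index $i$ with

$$V(m+T_i)\le g_i(m)\big(V(m)+f(m)\big).$$

If $v=0$, this follows from Lemma 2.

Let $n\ge H$. Start at $m_0=H$ and take such steps, $m_{s+1}=m_s+T_{i_s}$, until the first index $I$ with $m_I>n-T$. Then $m_I\le n$, and Lemma 2 gives

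$$V(n)\le\Lambda(m_I,T)\Big[V(H)\prod_{t=0}^{I-1}g_{i_t}(m_t)+\sum_{s=0}^{I}f(m_s)\prod_{t=s}^{I-1}g_{i_t}(m_t)\Big].\tag{22}$$

Each term is determined by its end point, which has at most $T$ possible values, and by a word in the alphabet $\{0,\dots,N_e\}$. Bound (22) by the sum over all deterministic end points and all words that start at time $H$ or later.

For a fixed word of length $h$, factors at least two places apart depend on disjoint instants, because $T_i>H$. Separate the odd and even factors by the Cauchy–Schwarz inequality, and apply Assumption 1(iii). This gives

$$\Big\|\prod g\Big\|_{3p}\le\prod\|g\|_{6pr}\le\theta^h.$$

The $(N_e+1)^h$ words of length $h$ therefore contribute at most $2^{-h}$ in total. The words that multiply $V(H)$ have length at least $(n-T-H)/T$. Also $\|f(m)\|_{3p}\le C\sigma_\vartheta$, and (15) gives $\|V(j)\|_{3p}\le C(B_0+\sigma_\vartheta)$ for $j\le H$. Hölder's inequality now yields

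$$\|V(n)\|_p\le C\big(2^{-n/T}B_0+\sigma_\vartheta\big),\qquad n\ge0,\tag{23}$$

which proves (9). □

*Proof of Corollary 1:* By (14) and (23), $\limsup_n\|J(n)\|_p\le C\sigma_\vartheta$ for every $p$. Markov's inequality gives the first claim.

Put $D(n)=\|\mathbf x(n)-\mathbf x^\circ(n)\|$, and let $\phi^\circ\le\phi$ be the norm of the transition matrix for $\eta=0$. Subtracting the two versions of (5) gives

$$D(n)\le\phi^\circ(m,n)D(m)+\beta\sum_{j=m}^{n-1}\phi^\circ(j+1,n)\big(2X(j)+J(j)\big)1_{\{\text{some link is open at }j\}}.\tag{24}$$

The indicator is at most $(J(j)/\Delta_{\min})^s$. By Hölder's inequality and (11), $\limsup_n\|D(n)\|_2\le C\sigma_\vartheta(\sigma_\vartheta/\Delta_{\min})^s$. Finally, $|\xi-\xi^\circ|\le\|D\|_2(\|X\|_2+\|X^\circ\|_2)$. □

## Appendix C: Proof of Theorem 3

Here all constants are independent of $\mu,\eta,\gamma$ and the tasks. Put $q=12r$. Fix $H$ so that $1/S(n)$ has bounded moments of order $8q(N_e+1)$. We may assume $\sigma_\vartheta>0$, since the noise-free case follows from Theorem 2.

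### 1) The uncoupled network

Let $\eta=0$, and consider an interval of length $2L$ that follows the impulse pattern. Block $k$ of the transported vector is a convex combination, over paths of nodes, of products of matrices $\mathbf I-\mu\mathbf Z_l(j)$ applied to initial blocks. The path that stays at $k$ has weight $a_{kk}^{2L}$. Its product is $\mathbf I-\mu\sum_j\mathbf Z_k(j)+O(\mu^2)$, which has norm at most $1-\mu\alpha/2$ for small $\mu$. So the interval contracts by a factor $1-c\mu$. As in Appendix A, every moment satisfies

$$\|\phi^\circ(m,n)\|_s\le C_se^{-c_s\mu(n-m)}.\tag{25}$$

Given the inputs, $\mathbf x^\circ(n)$ is Gaussian, with mean of norm at most $\phi^\circ(0,n)X(0)$. Each noise sample enters at most $P$ updates, so the total variance is at most $C\mu^2\sigma_\vartheta^2\sum_{j<n}\phi^\circ(j+1,n)^2$. Hence, for every $s$,

$$\limsup_n\|X^\circ(n)\|_s\le C_s\sigma_\vartheta\sqrt\mu.\tag{26}$$

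### 2) A refined bound on open links

For scalar sequences, put $\langle y,y'\rangle_n=(1-\gamma)\sum_{i=0}^n\gamma^{n-i}y(i)y'(i)$ and $[y]_n^2=\langle y,y\rangle_n$. For a link $(k,l)$, let $y_1=\mathbf u_k^T\mathbf x_k$, $y_2=\mathbf u_k^T(\mathbf x_l+\boldsymbol\Delta_{kl})$ and $y=y_1-y_2$.

The value $y(i)$ is determined by the inputs and the noise before time $i$. Take $t=1/(4\sigma_\vartheta^2(1-\gamma))$. The standard exponential supermartingale bound, obtained by conditioning successively on the noise, gives

$$E\exp\Big(t\big(\langle y,\vartheta_k\rangle_n-[y]_n^2/8\big)\Big)\le1.$$

So there is $\mathcal E(n)\ge0$, with $\Pr\{\mathcal E(n)>s\}\le N_ee^{-s}$, such that for all links

$$2\langle y,\vartheta_k\rangle_n\le\tfrac12[y_1]_n^2+\tfrac12[y_2]_n^2+8\sigma_\vartheta^2(1-\gamma)\mathcal E(n).$$

An open link satisfies $[y_2]_n^2\le[y_1]_n^2+2\langle y,\vartheta_k\rangle_n+\gamma^nB_0^2$. Combining the two inequalities,

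$$[\mathbf u_k^T\boldsymbol\Delta_{kl}]_n\le C\big([\bar uD]_n+f(n)\big),$$

where now

$$f(n)=X^\circ(n)+[\bar uX^\circ]_n+\sigma_\vartheta\sqrt{(1-\gamma)\mathcal E(n)}+\gamma^{n/2}B_0.$$

By (26) and $\mu\le1-\gamma$, we have $\limsup_n\|f(n)\|_s\le C_s\sigma_\vartheta\sqrt{1-\gamma}$.

Let $h=\lceil1/(1-\gamma)\rceil$. Since $\gamma\ge1/2$, we have $(1-\gamma)\gamma^{hH}\ge16^{-H}/h$. For $n\ge hH$, therefore,

$$[\mathbf u_k^T\boldsymbol\Delta_{kl}]_n^2\ge16^{-H}|\boldsymbol\Delta_{kl}|^2\,\frac1h\sum_{j=0}^{h-1}S(n-jH)^2.$$

The quadratic mean dominates the harmonic mean, so

$$J(n)\le R'(n)\big([\bar uD]_n+f(n)\big),\qquad R'(n)=1+\frac Ch\sum_{j=0}^{h-1}\frac1{S(n-jH)}.\tag{27}$$

The moments of $R'$ of order $8q(N_e+1)$ are uniformly bounded.

### 3) One block

Let $K\ge2H$, $T=\lceil K/\mu\rceil$, $\eta\le1/(32K)$ and $m\ge T$. Then $\mu T\le2K$ and $hH\le T$. With $j$ ranging over $[m,m+T)$, define

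$$\bar U(j)^2=(1-\gamma)\sum_{i=m}^j\gamma^{j-i}\bar u(i)^2,\qquad Q(j)=2R'(j)(1+\bar U(j)),\qquad A=1+4\mu\sum_jQ(j)^2,$$

$$V'(m)=D(m)+[\bar uD]_{m-1},\qquad F=4\mu\sum_jR'(j)f(j),\qquad I(n)=\mu\sum_{j=m}^{n-1}\big(2X(j)+J(j)\big).$$

By (24), $D(n)\le\phi^\circ(m,n)D(m)+\eta I(n)$.

Take any $v>V'(m)+F$. For the $N_e+1$ values $y=32Kv(8KA)^i$, $0\le i\le N_e$, the intervals $(y/(8K),Ay)$ are disjoint. Choose $y$ so that its interval contains no level. We claim that $I(n)\le y$ for $m\le n\le m+T$.

Suppose $I(j)\le y$ for $m\le j<n$. For these $j$ we have $D(j)\le v+\eta y\le y/(16K)$ and $[\bar uD]_j\le(1+\bar U(j))y$. By (27), either $J(j)\le2R'(j)f(j)$ or $J(j)\le Q(j)y$. In the latter case, either $J(j)\le y/(8K)$, or $J(j)\ge Ay$ and hence $J(j)\le J(j)^2/(Ay)\le Q(j)^2y/A$. Using $X\le D+f$ and summing,

$$I(n)\le F+\mu T\frac{2y}{16K}+\mu T\frac y{8K}+\frac{\mu y}A\sum_jQ(j)^2\le F+\frac{3y}4\le y.$$

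This proves the claim. Letting $v$ decrease to $V'(m)+F$, we obtain

$$V'(m+T)\le(g_0+\eta\Lambda')V'(m)+\eta\Lambda'F,\tag{28}$$

where $\Lambda'=32K(8KA)^{N_e}(1+\bar U(m+T-1))$ and

$$g_0=\phi^\circ(m,m+T)+\gamma^{T/2}+\Big((1-\gamma)\sum_j\gamma^{m+T-1-j}\bar u(j)^2\phi^\circ(m,j)^2\Big)^{1/2}.$$

### 4) Iteration

Split the last sum at its midpoint, and use (25) and $\gamma^T\le e^{-K}$. This gives $\|g_0\|_q\le Ce^{-cK}$. The inequalities of Minkowski and Hölder give $\|\Lambda'\|_q\le C_K$ and $\limsup_m\|F\|_6\le C_K\sigma_\vartheta\sqrt{1-\gamma}$. Choose $K$ large and then $\eta_0$ small, so that $\|g_0+\eta\Lambda'\|_q\le1/2$.

This factor depends only on the input samples in $[m-T,m+T)$. Separating odd and even blocks as in Appendix B, a product of $i$ consecutive factors has $L^6$ norm at most $2^{-i}$. All moments of $V'(m)$ are finite for each fixed $m$. Iterating (28) in each residue class modulo $T$ and applying Hölder's inequality gives

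$$\limsup_n\|D(n)\|_2\le C\eta\sigma_\vartheta\sqrt{1-\gamma}.$$

Together with (26), this proves (10). □

## Appendix D: Proof of Theorem 4

Here $Z_k=u_k^2/(\epsilon+u_k^2)$ and

$$x_1(n+1)=(1-\mu Z_1)x_1+\beta\delta_{12}(x_2+\Delta-x_1)-\mu G_1\vartheta_1.\tag{29}$$

Node 2 obeys the same equation with the indices exchanged and $\Delta$ replaced by $-\Delta$.

*(a)* Put $\lambda_+=\mu+2\beta-1>1$, $t=(\mu-1)/\lambda_+\in(-1,1)$ and $c_*=\mu/(2\lambda_+(1+t^2))$. For small $\kappa>0$, define $b>0$ by $\epsilon/(\epsilon+b^2)=\kappa$. Let the input samples be independent Gaussian variables with a common variance. Their means have period four and equal $(B^2,b,B,B)$ at node 1 and $(B,B,B^2,b)$ at node 2.

Call an instant *regular* if both inputs are within $\kappa b$ of their means and both noise samples have modulus at most $A$. For large $B$, at regular instants, $1-Z_k=O(\kappa)$ and $Z_1-Z_2$ equals $(0,-\kappa,0,\kappa)+O(\kappa^2)$ over a period.

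Put $y=(-1)^n(x_1-x_2)$ and $s=(x_1+x_2)/(x_1-x_2)$. Consider a regular instant at which $|s|\le2c_*\kappa$ and $y$ exceeds a large threshold depending on $\kappa$, $A$ and $\Delta$. Then

$$e_1^2-e_{12}^2=u_1^2y^2\big(s+O(\kappa^2)\big),\qquad e_2^2-e_{21}^2=u_2^2y^2\big(-s+O(\kappa^2)\big).\tag{30}$$

If also $\delta_{12}=\delta_{21}=1$, then (29) gives

$$y(n+1)=(\lambda_++O(\kappa))y(n),\qquad s(n+1)=ts(n)+\frac\mu{2\lambda_+}(Z_1-Z_2)+O(\kappa^2).$$

The implied constants do not depend on $B$. Without the $O(\kappa^2)$ terms, the second recursion has the periodic solution $s^*=c_*\kappa(1,t,-1,-t)$.

Fix $\kappa$ small, and start with $s(0)=c_*\kappa$ and $y(0)$ large. Since $|t|<1$, we have $s=s^*+O(\kappa^2)$ and $y(n)\ge\lambda_1^ny(0)$, where $\lambda_1=(1+\lambda_+)/2$, for as long as the instants are regular and both control variables equal $1$.

The control variables do remain equal to $1$. When the mean input of node $k$ is $B^2$, its quantity in (30) is at least $c_*\kappa B^4y^2/4$. At each of the next three instants, that quantity has modulus at most $CB^2y^2$, with the same $y$. For $B$ large, depending on $\kappa$ and $\gamma$, the difference $\sigma_k^2-\sigma_{kl}^2$ is thus positive at these four instants if it was nonnegative before them. To start the induction, take $\sigma_2(-1)$ large enough to cover $n=0,1$, and set the other initial values in (3) to zero.

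Finally, take the input variance small and $A$ large, so that each instant is regular with probability at least $1/\lambda_1$. By independence, $\xi(n)\ge\frac14Ey^2(n)\ge\frac14\lambda_1^ny^2(0)$.

*(b)* Solving (29) for $\beta\delta_{12}\Delta$ gives

$$\beta^2\Delta^2E\delta_{12}^2(n)\le C\big(\xi(n+1)+\xi(n)+1\big).\tag{31}$$

This settles the cases $\delta_{12}\equiv1$ and $\gamma=1$, since in the latter $\delta_{12}\equiv1/2$.

Let $\gamma=0$ and $\Delta\ge1$. If $\Pr\{X(n)\le\Delta/4\}<1/2$, then $\xi(n)\ge\Delta^2/64$. Otherwise, consider the independent events $X(n)\le\Delta/4$, $\vartheta_1(n)\le-1$ and $0<u_1(n)<1/(2\Delta)$. Together they imply $e_1(n)<e_{12}(n)<0$, so $\delta_{12}(n)=1$. Hence $E\delta_{12}^2(n)\ge c/\Delta$, and (31) gives the claim.

*(c)* By translation and scaling, take $w_1^\star=-w_2^\star=1$. Let $w_1=-w_2=w$, $a=2\beta-1\in(0,1)$ and $\mu'=\mu/(1+\epsilon)$. By (7), $a+\mu'<1$. When both control variables equal $1$, an even step maps $w$ to $\mu'-(a+\mu')w$, and an odd step multiplies it by $-a$. The two-step map has the fixed point

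$$w=-\frac{a\mu'}{1-a(a+\mu')}<0.$$

Start there, with zero initial values in (3). Then $e_k^2-e_{kl}^2$ equals $-4w>0$ at even instants and $0$ at odd instants. Both control variables therefore equal $1$ forever, and the error is periodic and nonzero.

*(d)* Let $\omega=\eta+\sqrt{\mu/(1-\gamma)}$ be small. Theorem 3 gives $\limsup_n\|X(n)\|_2\le C\omega\Delta$. Expanding (3) in the notation of Appendix C,

$$\sigma_1^2(n)-\sigma_{12}^2(n)=-\Delta^2[u_1]_n^2-2\Delta\langle u_1,\vartheta_1\rangle_n+\mathcal R(n).$$

Up to a vanishing initial term,

$$\mathcal R=[u_1x_1]^2-[u_1x_2]^2-2\Delta\langle u_1x_2,u_1\rangle+2\langle u_1(x_1-x_2),\vartheta_1\rangle.$$

Here $\mathbf x(i)$ is independent of the data at time $i$, and the summands of the last term are orthogonal. Since $\sqrt{1-\gamma}=\Delta$, it follows that $\limsup_nE|\mathcal R(n)|\le C\omega\Delta^2$.

Given the inputs, $\langle u_1,\vartheta_1\rangle_n/\Delta$ is a centered Gaussian variable with variance $(1-\gamma)\sum_{i=0}^n\gamma^{2(n-i)}u_1^2(i)$. This variance has second moment at most $3$, and its mean tends to $1/(1+\gamma)>1/2$. By the Paley–Zygmund inequality, it exceeds $1/4$ with probability bounded below for large $n$. Also $E[u_1]_n^2\le1$. Hence, for large $n$,

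$$\Pr\big\{-\Delta^2[u_1]_n^2-2\Delta\langle u_1,\vartheta_1\rangle_n\ge\Delta^2\big\}\ge2c_2$$

with an absolute constant $c_2>0$. For small $\omega$, Markov's inequality applied to $\mathcal R$ gives $\Pr\{\delta_{12}(n)=1\}\ge c_2$. Taking expectations in (29), for large $n$,

$$Ex_1(n+1)\ge(1-\mu EZ_1)Ex_1(n)+\mu\eta(c_2-C\omega)\Delta.$$

Since $0<EZ_1\le1$, we get $\liminf_nEx_1(n)\ge c_2\eta\Delta/2$ for small $\omega$. The claim follows from $\xi(n)\ge\frac12(Ex_1(n))^2$. □
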